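\documentclass{amsart}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Plt}{\cP_{\mathrm{lt}}}
\newcommand{\Psg}{\cP_{\mathrm{sg}}}
\newcommand{\hm}{\widehat m}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\sfk}{\mathsf{k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}

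\title[The price of an unknown covariance]{The price of an unknown covariance for the mean response in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When curves and their derivatives are both observed, the strong best linear unbiased estimator (SBLUE) of a functional linear model improves on ordinary least squares (OLS), but it requires the error covariance. We determine how much of this improvement can be guaranteed when the errors are only known to be i.i.d., centred and square integrable. The target is the mean response in a model with an intercept, and risks are asymptotic, at a fixed error law. Consider a bound on the quadratic risk which is a continuous function of the covariances of OLS and of the SBLUE. We prove that some estimator meets this bound at all light-tailed laws, and stays within $b$ times the OLS risk at all laws, if and only if the corresponding two bounds can be met, at the origin and everywhere, in estimating a Gaussian mean. Thus a correct model with finite variance costs exactly as much as a possibly misspecified one. No estimator attains the SBLUE risk at every law, and the least $b$ which buys a given share of the gain is a function studied by Bickel. For the global Sobolev risk, a Stein effect allows a gain with $b=1$. For all linear functionals at once, no fixed share of the gain is compatible with any finite $b$.
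\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In many experiments the response is a curve, and a second instrument or a second smoothing procedure gives separate information on its derivative; see \citet{RS05} for background on functional data. Linear models for such observations were studied by \citet{AMT}. Assuming only that the errors are i.i.d., centred and square integrable, they compared the OLS estimator in the Sobolev space $H^1$ with a strong best linear unbiased estimator (SBLUE), which is optimal for all continuous linear transformations of the coefficients at once. The SBLUE is built from the error covariance, which is rarely known. We ask what remains of its advantage, under the same hypothesis on the errors, when the covariance has to be learned from the data.

The advantage has a simple source. The discrepancy between an observed derivative and the derivative of the observed curve has mean zero, so it can serve as a control variate. With finitely many control variates this is the covariance adjustment of \citet{Rao67}. In that case the sample covariance can replace the true one without changing the limit law, and second moments suffice. Here the control variate is infinite-dimensional. Efficient procedures with infinitely many moment restrictions, or with a growing number of them, are known under further assumptions: moment and regularization conditions in \citet{CF00}, a leverage condition in \citet{PS19}, bounded residuals in \citet{BK23}. It is natural to regard such assumptions as technical.

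We show that they cannot simply be dropped, and we find exactly what can be achieved without them. Our target is the mean response in a model with an intercept. Call an estimator \emph{$b$-safe} if, at every fixed error law with finite variance, its asymptotic quadratic risk is at most $b$ times that of OLS. Let $S$ be the normalized covariance of the SBLUE and $G+S$ that of OLS. Theorem~\ref{thm:main} characterizes the continuous functions of $(G,S)$ which bound the risk of some $b$-safe estimator at all light-tailed laws. They are exactly the bounds that could be met in a Gaussian limit if the control variate had an unknown and arbitrary bias. Yet the model has no bias, and the law does not move with the sample size. The negative half of this equivalence holds for every estimator, without linearity, unbiasedness or regularity, and for general losses (Theorem~\ref{thm:reduction}).

Three consequences are drawn. First, no estimator attains the SBLUE risk at every law. To leave only a fraction $a$ of the gain unused at all light-tailed laws, one must accept a factor $b\ge\cM(a)$, and this factor suffices; here $\cM(a)\sim2\log(1/a)$ as $a\to0$. Second, for the global $H^1$ risk, there is a $1$-safe estimator which beats OLS at every light-tailed law where $G$ has rank at least three. Third, if the guarantees are to hold for every continuous linear functional on $H^1$, as in the definition of the SBLUE, then no fixed share of the gain is compatible with any finite $b$.

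The Gaussian problem that appears is classical. It goes back to \citet{HL52} and \citet{Bickel83,Bickel84}, and it has been developed by \citet{AKS24}; \citet{GS91} used the Stein effect in it. In these works the restriction may really be false, and the worst case is taken over its bias. To our knowledge, it has not been shown before that this problem governs the pointwise asymptotics of a correctly specified model. The closest negative result that we know is that of \citet{RB90}, who found information bounds that cannot be attained because no root-$n$ consistent estimator exists. In our model, unbiased root-$n$ consistent estimators come arbitrarily close to the bound at any given law. The recent discussion of Gauss--Markov theorems without linearity \citep{Hansen22,PP23} concerns unbiased estimators in finite samples, and is of a different nature.

Several ideas in the proofs are borrowed. Moving a mean by rare large values is due to \citet{BS56}. Accumulating small perturbations into one bad law is familiar from results on slow convergence, such as \citet{Devroye82}. Compactness of decision rules, and averaging over a location parameter to exclude superefficiency, come from Le Cam's theory; see \citet[Chapter~8]{vdV98}. The new ingredient is a family of laws which contains infinitely many control variates of small norm. Each one can be made exact, and then spoiled unnoticed, without changing the OLS covariance.

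Section~\ref{sect:model} introduces the model and the Gaussian problem. Section~\ref{sect:main} states the two theorems, and Section~\ref{sect:practice} builds the estimator. Section~\ref{sect:improve} gives the three consequences, and Section~\ref{sect:summary} closes with a summary. All proofs are in Appendix~\ref{app}.

\section{Model description and the associated Gaussian problem}\label{sect:model}

Let $\mathbf L^2=L^2(0,1)\times L^2(0,1)$, and let $J:H^1\to\mathbf L^2$ be the isometry $Jh=(h,h')$. We observe a curve and a derivative for each unit,
\begin{equation}\label{eq:model}
\mathbf y_i=(y_i^{(f)},y_i^{(d)})=J\big(\mathbf f(\mathbf x_i)^T\bbeta\big)+\mathbf e_i,\qquad i=1,\dots,n,
\end{equation}
where $\bbeta\in(H^1)^p$ is unknown. The vectors $\mathbf f(\mathbf x_i)\in\RR^p$ form an arbitrary fixed sequence with first component $1$. The errors $\mathbf e_i$ are i.i.d.\ with an unknown law $P$ in
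\[
\cP=\{P:\ E\mathbf e=0,\ E\|\mathbf e\|^2<\infty\}.
\]
A law in $\cP$ is \emph{light-tailed}, $P\in\Plt$, if $E\|\mathbf e\|^{2+s}<\infty$ for some $s>0$. It is \emph{sub-Gaussian}, $P\in\Psg$, if $E\exp(s\|\mathbf e\|^2)<\infty$ for some $s>0$.

In \citet{AMT} each unit has several replications with a common random effect, and $\mathbf y_i$ is their average. Access to the single replications changes nothing below. Our estimator uses only the averages, and in the lower bounds the whole error may be assigned to the random effect.

Fix a closed subspace $\HH\neq\{0\}$ of $H^1$, with orthogonal projection $\Pi$. The target is the \emph{mean response}
\[
m_n=\Pi\Big(\frac1n\sum_{i=1}^n\mathbf f(\mathbf x_i)^T\bbeta\Big),
\]
which is the projected intercept when the covariates are centred. The choice $\HH=H^1$ gives the whole curve. A one-dimensional $\HH$ gives any continuous functional, such as the value at a point.

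We write $x\otimes y$ for the operator $u\mapsto\langle y,u\rangle x$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\preceq$ denote the trace norm, the Hilbert--Schmidt norm and the Loewner order.

The Riesz representative of $\mathbf y_i$ is $J^*\mathbf y_i$. Put
\[
U_i=\Pi J^*\mathbf y_i,\qquad \xi_i=\Pi J^*\mathbf e_i,\qquad V_i=(I-JJ^*)\mathbf y_i=(I-JJ^*)\mathbf e_i .
\]
The OLS estimator of $m_n$ is the average $\bar U$, and its error is $\bar\xi$. The $V_i$ are observable, have mean zero, and take values in $\cK=(JH^1)^\perp$. This space has infinite dimension, because it contains $(h',h)$ for every $h\in H^1$ with $h(0)=h(1)=0$.

\begin{definition}
Let $\eta$ be the residual of the orthogonal projection of $\xi$, in $L^2(\Omega;\HH)$, on the closure of $\{BV:\ B:\cK\to\HH\text{ bounded}\}$. We set
\[
\Sigma_P=\Cov(\xi),\qquad S_P=\Cov(\eta),\qquad G_P=\Cov(\xi-\eta),
\]
and we call $G_P$ the \emph{gain operator}.
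\end{definition}

Finite-rank operators $B$ give the same closure. The next lemma is the Gauss--Markov theorem for $m_n$, recalled in the form we need.

\begin{lemma}\label{lem:GM}
We have $\Sigma_P=G_P+S_P$. For every bounded $B$,
\begin{equation}\label{eq:pyth}
\Cov(\xi-BV)=S_P+\Cov(\xi-\eta-BV).
\end{equation}
Every continuous linear unbiased estimator of $m_n$ has covariance $\succeq S_P/n$, and $S_P/n$ is a trace-norm limit of such covariances.
\end{lemma}

Hence $S_P/n$ is the SBLUE covariance. In general it is reached only in the limit by continuous operators.

\begin{definition}
An \emph{estimator} $\hm$ is any sequence of Borel maps $\hm_n:(\mathbf L^2)^n\to\HH$. Its \emph{asymptotic global risk} at $P$ is
\[
\cA(\hm,P)=\sup_{\bbeta}\ \limsup_{n\to\infty}\ n\,E\|\hm_n-m_n\|^2 .
\]
For $1\le b<\infty$, the estimator is \emph{$b$-safe} if $\cA(\hm,P)\le b\tr\Sigma_P$ for every $P\in\cP$.
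\end{definition}

Both $\bbeta$ and $P$ are fixed before $n$ tends to infinity, so no uniformity is required. OLS is $1$-safe. An estimator with the SBLUE risk $\tr S_P$ at every law would be $1$-safe too.

We now describe the \emph{Gaussian problem}. Let $G$ and $S$ be nonnegative operators of finite rank on $\HH$. One observes
\[
X\sim N(\mu,G),\qquad \mu\in\ran G\ \text{ unknown}.
\]
A \emph{rule} is a Borel map $\delta:\ran G\to\ran G$, with risk $R_G(\mu,\delta)=E_\mu\|\delta(X)-\mu\|^2$. A \emph{randomized rule} is a random vector $D$ whose conditional law given $X$ does not depend on $\mu$. Throughout, $\Xi\sim N(0,S)$ is independent of $(X,D)$.

This is the problem that one would write down if curves and derivatives were suspected not to match, so that $V$ had an unknown small mean. On the scale $\sqrt n$, the correction that the SBLUE subtracts from OLS would be $X$, with bias $\mu$, and the OLS error would be $X-\mu+\Xi$. Subtracting $X-\delta(X)$ instead of $X$ would leave the error $\delta(X)-\mu+\Xi$. In model \eqref{eq:model}, however, $EV=0$ holds exactly.

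\section{Attainable risks}\label{sect:main}

Our first theorem says that, even so, every estimator is bound by the Gaussian problem with unknown $\mu$.

Let $G\ne0$ and $S$ be nonnegative operators of finite rank, and let $\Pi_\FF$ be the projection on $\FF=\ran G+\ran S$. For an estimator $\hm$ and a lower semicontinuous loss $w:\FF\to[0,\infty)$, define
\begin{align*}
\cA_w(\hm,P)&=\sup_{\bbeta}\ \limsup_{n\to\infty}\ E\,w\big(\sqrt n\,\Pi_\FF(\hm_n-m_n)\big),\\
A_0(w)&=\sup\{\cA_w(\hm,P):\ P\in\Psg,\ G_P=G,\ S_P=S\},\\
A_1(w)&=\sup\{\cA_w(\hm,P):\ P\in\cP,\ \Sigma_P=G+S\}.
\end{align*}

\begin{theorem}\label{thm:reduction}
If $A_0(\|\cdot\|^2)<\infty$, there is a randomized rule $D$ with values in $\FF$ such that, for every lower semicontinuous $w\geq0$ and every $\mu\in\ran G$,
\begin{equation}\label{eq:reduction}
E_0\,w(D+\Xi)\le A_0(w),\qquad E_\mu\,w(D-\mu+\Xi)\le A_1(w).
\end{equation}
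\end{theorem}

Thus the light-tailed laws play the role of $\mu=0$, and the remaining laws of $\cP$ play the role of all other values of $\mu$. For the global risk there is no further obstruction.

\begin{theorem}\label{thm:main}
Let $1\le b<\infty$. Let $r(G,S)\ge0$ be a function of two nonnegative trace-class operators on $\HH$, continuous in the trace norm. The following statements are equivalent.
\begin{itemize}
\item[a)] Some $b$-safe estimator satisfies $\cA(\hm,P)\le r(G_P,S_P)$ for every $P\in\Plt$.
\item[b)] Some $b$-safe estimator satisfies $\cA(\hm,P)\le r(G_P,S_P)$ for every $P\in\Psg$.
\item[c)] For all nonnegative $G,S$ of finite rank there is a rule $\delta$ such that
\[
\tr S+R_G(0,\delta)\le r(G,S),\qquad \tr S+\sup_{\mu}R_G(\mu,\delta)\le b\tr(G+S).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The theorems concern guarantees expressed through $G$ and $S$, as the Gauss--Markov guarantee is. They do not exclude a larger gain at particular laws. For instance, $\bar U-B\bar V$ with a fixed $B$ attains the SBLUE risk at the laws for which that $B$ is optimal.
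\end{remark}

\section{Practical considerations}\label{sect:practice}

We now construct the estimator of Theorem~\ref{thm:main}, for $n\geq 8$. A pilot sample is used to learn the control variate and to choose a rule. The rule is then applied to the remaining units. Put
\[
q=\log n,\qquad \ell=\lceil n/q\rceil,\qquad n'=n-\ell,\qquad M=\sqrt n\,q^{-6},\qquad \tilde V_i=V_i\,\mathbf 1\{\|V_i\|\le M\}.
\]
Let $\hat\xi_1,\dots,\hat\xi_\ell$ be the least squares residuals of $U_1,\dots,U_\ell$ on the first $\ell$ rows of the design. Define
\[
\hat\Sigma=\frac1\ell\sum_{i\le\ell}\hat\xi_i\otimes\hat\xi_i,\qquad
\hat\Lambda=\frac1\ell\sum_{i\le\ell}\hat\xi_i\otimes\tilde V_i,\qquad
\hat\Gamma=\frac1\ell\sum_{i\le\ell}\tilde V_i\otimes\tilde V_i .
\]
Let $\hat\Pi$ project on the eigenvectors of $\hat\Gamma$ with eigenvalue at least $1/q$. Let $\hat\Gamma^-$ be the inverse of $\hat\Gamma$ on their span, and zero on its complement. Set $\hat B=\hat\Lambda\hat\Gamma^-$ if $\tr\hat\Sigma\le q$, and $\hat B=0$ otherwise. Then set
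\[
\hat G=\hat B\hat\Gamma\hat B^*=\hat\Lambda\hat B^*,\qquad
\hat S=\hat\Sigma-\hat G=\frac1\ell\sum_{i\le \ell}(\hat\xi_i-\hat B\tilde V_i)\otimes(\hat\xi_i-\hat B\tilde V_i).
\]
Both operators are nonnegative, and
\begin{equation}\label{eq:Bbound}
\tr\hat G\le q,\qquad \|\hat B\|_2^2\le q\tr\hat G\le q^2 .
\end{equation}

For a $C^4$ map $g:\HH\to\HH$, let $|g|_4$ be the largest supremum norm of its derivatives of orders $0,\dots,4$. We call $g$ \emph{smooth} if $|g|_4<\infty$. With $N\sim N(0,G)$ and $\mu\in\HH$, put
\[
\cR(g,G,\mu)=E\|N-g(\mu+N)\|^2 .
\]
The amount by which $g$ misses the two targets is
\[
\Delta(g;G,S)=\max\Big\{\tr S+\cR(g,G,0)-r(G,S),\ \ \tr S+\sup_{\mu\in\HH}\cR(g,G,\mu)-b\tr(G+S)\Big\}.
\]

\begin{lemma}\label{lem:smooth}
For each smooth $g$, the function $\Delta(g;\cdot,\cdot)$ is continuous. If condition c) of Theorem~\ref{thm:main} holds, there are smooth maps $g_0=0,g_1,g_2,\dots$ such that $\inf_k\Delta(g_k;G,S)\le0$ for all nonnegative trace-class $G,S$.
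\end{lemma}

Among the $g_k$ with $k\le q$ and $|g_k|_4\le q$, let $\hat g$ be the first that minimizes $\Delta(g_k;\hat G,\hat S)$. The estimator is
\begin{equation}\label{eq:estimator}
\hm_n=\bar U-\frac1{\sqrt n}\,\hat g(Q_n),\qquad Q_n=\frac1{\sqrt{n'}}\sum_{i>\ell}\hat B\tilde V_i .
\end{equation}
The law of its error does not depend on $\bbeta$. To describe its risk, let $\cF_n$ be the $\sigma$-field of the pilot sample, and put
\[
T_n=\frac1{\sqrt{n'}}\sum_{i>\ell}\xi_i,\qquad \mu_n=\sqrt{n'}\,\hat B\,E\tilde V .
\]

\begin{lemma}\label{lem:risk}
For every $P\in\cP$ we have $E\|\hat\Sigma-\Sigma_P\|_1\to0$ and
\begin{equation}\label{eq:condrisk}
E\big(\|T_n-\hat g(Q_n)\|^2\mid\cF_n\big)=\tr\hat S+\cR(\hat g,\hat G,\mu_n)+o_{L^1}(1).
\end{equation}
If $P\in\Plt$, then $\mu_n$ may be replaced by $0$ in \eqref{eq:condrisk}, and $\|\hat G-G_P\|_1\to0$ in probability.
\end{lemma}

\begin{remark}\label{rem:linear}
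If safety is not required, one may replace $\hat g$ by the identity in \eqref{eq:estimator}. The resulting estimator has risk $\tr S_P$ at every light-tailed law, in line with the positive results cited in the Introduction; see the end of Section~\ref{app:main}. The whole cost in Theorem~\ref{thm:main} is therefore the cost of protection against the other laws in $\cP$.
\end{remark}

\section{Global and strong improvements on least squares}\label{sect:improve}

\subsection{A fixed share of the gain}
For $X\sim N(\mu,1)$ and $0\le a\le1$, let
\[
\cM(a)=\inf\Big\{\sup_{\mu\in\RR}E_\mu(\delta(X)-\mu)^2:\ E_0\,\delta(X)^2\le a\Big\}.
\]
This function was studied by \citet{Bickel83}. It satisfies $\cM(0)=\infty$, $1<\cM(a)<\infty$ for $0<a<1$, and $\cM(a)\sim2\log(1/a)$ as $a\to0$.

\begin{corollary}\label{cor:bickel}
Let $0\le a\le 1$ and $1\le b<\infty$. A $b$-safe estimator with
\[
\cA(\hm,P)\le\tr S_P+a\tr G_P\qquad\text{for every }P\in\Plt
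\]
exists if and only if $b\ge\cM(a)$. In particular, no estimator satisfies $\cA(\hm,P)\le\tr S_P$ for every $P\in\cP$.
\end{corollary}

\begin{remark}
The failure is not caused by the unbounded loss. Suppose that $\hm$ has the SBLUE risk at all sub-Gaussian laws, and let $\Sigma\neq0$ be nonnegative of finite rank. Theorem~\ref{thm:reduction} with $(G,S)=(\Sigma,0)$ gives $D=0$ almost surely. Taking $w=\mathbf 1\{\|\cdot\|>K\}$ and $\|\mu\|>K$, we get $A_1(w)=1$. So for every $K$ and $\gamma>0$ there are $\bbeta$ and $P\in\cP$, with $\Sigma_P=\Sigma$, such that $\sqrt n\|\hm_n-m_n\|>K$ with probability above $1-\gamma$ for infinitely many $n$.
\end{remark}

\subsection{Improvement of the global risk at no cost}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the gain operator, completed by zeros.

\begin{corollary}\label{cor:stein}
There is a $1$-safe estimator such that, for every $P\in\Plt$,
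\[
\cA(\hm,P)\le\tr S_P+\min\{4\lambda_1,\ \tr G_P-\lambda_3/3\}.
\]
Conversely, let $G$ have rank one or two and let $S$ have finite rank. Then every $1$-safe estimator satisfies
\[
\sup\{\cA(\hm,P):\ P\in\Psg,\ G_P=G,\ S_P=S\}=\tr(G+S).
\]
\end{corollary}

The first estimator is never asymptotically worse than OLS. At light-tailed laws it is strictly better as soon as $G_P$ has rank three or more. It recovers almost all the gain when $\lambda_1$ is small compared with $\tr G_P$.

\subsection{Improvement in the strong sense}
The SBLUE is optimal for each linear functional, and one may ask for guarantees of the same kind. For $u\in\HH$, put
\[
\cA^u(\hm,P)=\sup_{\bbeta}\ \limsup_{n\to\infty}\ n\,E\langle\hm_n-m_n,u\rangle^2 .
\]
We say that $\hm$ is \emph{strongly $b$-safe} if $\cA^u(\hm,P)\le b\langle\Sigma_Pu,u\rangle$ for all $u\in\HH$ and $P\in\cP$.

\begin{corollary}\label{cor:strong}
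\begin{itemize}
\item[a)] Let $0<a<1$. Suppose that $\hm$ is strongly $b$-safe, and that $\cA^u(\hm,P)\le\langle(S_P+aG_P)u,u\rangle$ for all $u\in\HH$ and $P\in\Psg$. Then, for every finite $d\le\dim\HH$,
\[
b\ge(1-a^{1/4})^2\sqrt{d\log(1/a)} .
\]
In particular, no such estimator exists for $\HH=H^1$, whatever the finite value of $b$.
\item[b)] Suppose that $\hm$ is strongly $1$-safe. For all nonnegative $G\neq0$ and $S$ of finite rank, and all $u\in\ran G+\ran S$,
\[
\sup\{\cA^u(\hm,P):\ P\in\Psg,\ G_P=G,\ S_P=S\}=\langle(G+S)u,u\rangle .
\]
\end{itemize}
\end{corollary}

Part b) is an asymptotic theorem of Gauss--Markov type for unknown covariance, with no linearity and no unbiasedness. The estimator that it singles out is OLS.

\section{Summary}\label{sect:summary}

With known covariance, the SBLUE is best both for the global risk and for each functional. With unknown covariance and only two moments, its advantage for the mean response has a price. For the global risk, this price is given exactly by the Gaussian problem of a possibly biased restriction. The two notions of optimality then separate. OLS can be improved at no cost in the global sense, but no fixed share of the gain can be guaranteed safely in the strong sense.

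The results are asymptotic. The unfavourable law depends on the estimator, and its effect is shown along a subsequence of sample sizes. The converse to Theorem~\ref{thm:reduction} is proved only for the global quadratic risk, and we have not treated contrasts between units.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:GM}]
Orthogonality of $\eta$ to $BV$ for $B$ of rank one gives $E(\eta\otimes V)=0$. Passing to the limit, $E(\eta\otimes(\xi-\eta))=0$. This proves $\Sigma_P=G_P+S_P$ and \eqref{eq:pyth}.

Let $\sum_iC_i\mathbf y_i$ be unbiased, with bounded $C_i$, and put $C=\sum_iC_i$. Varying the intercept gives $CJ=\Pi$, so that $C\mathbf e=\xi+CV$. By the Cauchy--Schwarz inequality and \eqref{eq:pyth},
\[
\sum_i\Cov(C_i\mathbf e)\succeq n^{-1}\Cov(C\mathbf e)\succeq S_P/n .
\]
The estimators $\bar U-B\bar V$ with $BV\to\xi-\eta$ approach this bound.
\end{proof}

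\subsection{Proof of Theorem~\ref{thm:reduction}}

Choose injective linear maps $\sfh:\RR^d\to\HH$ and $\sfk:\RR^{d'}\to\HH$ with $G=\sfh\sfh^*$ and $S=\sfk\sfk^*$. If $S=0$, all the terms involving $\sfk$ are absent. Through $\sfh$, we write the Gaussian problem as $X\sim N(\mu,I_d)$ with target $\sfh\mu$, $\mu\in\RR^d$. We use $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. The proof is by contradiction and has four steps.

\bigskip
\noindent\textbf{First step.} \emph{If the theorem fails, every rule violates one of finitely many inequalities by a fixed margin.}

\medskip
Let $\bar\FF$ be the one-point compactification of $\FF$, with $\infty+x=\infty$. Let $\cW$ be the set of nonnegative Lipschitz functions on $\FF$ that are constant outside a bounded set. They extend continuously to $\bar\FF$.

Identify a randomized rule with values in $\bar\FF$ with the law of $(X,D)$ under $\mu=0$. These laws form a weakly compact set, because the marginal of $X$ is fixed. For the same reason, if $w\in\cW$, then
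\[
R(w,\mu,D)=E_\mu\, w(D-\sfh\mu+\Xi)=E_0\Big[w(D-\sfh\mu+\Xi)\,e^{\langle\mu,X\rangle-|\mu|^2/2}\Big]
\]
is continuous on this set.

Suppose that one rule satisfies \eqref{eq:reduction} for all $w\in\cW$ and all $\mu$. Taking $w=\min(L,\|\cdot\|^2)$ gives $L\,P_0(D=\infty)\le A_0(\|\cdot\|^2)$ for every $L$. So $D\in\FF$ almost surely, under every $\mu$. Every lower semicontinuous $w\ge0$ is an increasing limit of functions in $\cW$, and $A_0,A_1$ are monotone in $w$. The theorem then follows by monotone convergence.

We may therefore assume that no such rule exists. By compactness, there are finite nonempty sets $\cW_0\subset\cW$ and $\mathcal U\subset\RR^d$, and $\gamma>0$, such that every rule satisfies at least one of
\begin{align}
R(w,0,D)&>A_0(w)+\gamma&&\text{for some }w\in\cW_0,\label{eq:alt0}\\
R(w,\mu,D)&>A_1(w)+\gamma&&\text{for some }w\in\cW_0,\ \mu\in\mathcal U.\label{eq:alt1}
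\end{align}
Let $L$ bound all the functions in $\cW_0$, and let $K>\max_{\mu\in\mathcal U}|\mu|$. Fix $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
L(K\sqrt\epsilon+K^2\epsilon)\le\gamma/4 .
\end{equation}

\bigskip
\noindent\textbf{Second step.} \emph{Construction of a family of laws.}

\medskip
Let $(t_j)_{j\ge1}$ be dense in the cube $\mathcal Q=(-\frac12,\frac12)^d$, and put $p_j=\epsilon2^{-j}/d$. Let $\{\mathbf v_{jl}:j\ge1,\ 1\le l\le d\}$ be orthonormal in $\cK$. Call a pair $(\theta,z)\in\RR^d\times[0,1]^{\mathbb N}$ \emph{allowed} if $|t_j-\theta|_\infty\le z_j$ whenever $z_j>0$.

For an allowed pair, define a random vector $W\in\cK$ by
\[
\Pr\Big(W=\pm\frac2{z_j}\,\mathbf v_{jl}\Big)=\frac{p_jz_j}4\big(2z_j\pm(t_j-\theta)_l\big)\qquad(z_j>0,\ 1\le l\le d),
\]
with the remaining mass at $0$. We call these values the \emph{jumps of index $j$}. Their total probability is $dp_jz_j^2$, which does not depend on $\theta$ and sums over $j$ to at most $\epsilon$. Moreover,
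\begin{equation}\label{eq:Wmoments}
EW=\sum_{j:z_j>0}\sum_l p_j(t_j-\theta)_l\,\mathbf v_{jl},\qquad E\|W\|^2\le4\epsilon .
\end{equation}

For $\vartheta\in\RR^{d'}$, take $Z\sim N(\theta,I_d)$, $\zeta\sim N(\vartheta,I_{d'})$ and $W$ independent. Let the observations be i.i.d.\ copies of
\begin{equation}\label{eq:family}
\mathbf y=J(\sfh Z+\sfk\zeta)+V,\qquad V=\sum_{j,l}p_j(Z-t_j)_l\,\mathbf v_{jl}+W .
\end{equation}
The map from $(Z,\zeta,W)$ to $\mathbf y$ does not involve $\theta$, $\vartheta$ or $z$. By \eqref{eq:Wmoments}, $EV=0$ provided that $t_j=\theta$ whenever $z_j=0$. In that case \eqref{eq:family} is an instance of model \eqref{eq:model}, with
\[
\bbeta=(\sfh\theta+\sfk\vartheta,0,\dots,0)^T,\qquad m_n=\sfh\theta+\sfk\vartheta,\qquad \xi=\sfh(Z-\theta)+\sfk(\zeta-\vartheta).
\]
The error law belongs to $\cP$, does not depend on $\vartheta$, and has $\Sigma_P=G+S$.

We need two bounds on the total variation distance between the laws of $(W_1,\dots,W_n)$.
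\begin{itemize}
\item[(i)] Replacing $z_j$ by $0$ only moves the jumps of index $j$ to the origin. The distance is at most $ndp_jz_j^2$.
\item[(ii)] If $(\theta,z)$ and $(\theta',z)$ are both allowed, the distance is at most $\sqrt{n\epsilon}\,|\theta-\theta'|$.
\end{itemize}
To see (ii), note that each jump of index $j$ has probability at least $p_jz_j^2/4$. The $\chi^2$ divergence for one observation is thus at most
\[
\sum_{j:z_j>0}\sum_l2\,\frac{(p_jz_j/4)^2(\theta-\theta')_l^2}{p_jz_j^2/4}\le\frac\epsilon2|\theta-\theta'|^2 .
\]
It bounds the Kullback--Leibler divergence, and Pinsker's inequality gives (ii).

Now give $\vartheta$ the law $N(0,I_{d'})$. For an allowed pair and $w\in\cW_0$, define the averaged risk
\[
\rho_n(w;\theta,z)=E\,w\big(\sqrt n(\Pi_\FF\hm_n-\sfh\theta-\sfk\vartheta)\big).
\]
There are constants $1\le c_1\le c_2\le\cdots$ such that, for any two allowed pairs and any $w\in\cW_0$,
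\begin{equation}\label{eq:lip}
|\rho_n(w;\theta,z)-\rho_n(w;\theta',z')|\le c_n\Big(|\theta-\theta'|+\sum_{j:z_j\ne z'_j}p_j\Big).
\end{equation}
Indeed, by (i) we may set to zero the coordinates where $z$ and $z'$ differ. We then use (ii), the bound $\sqrt n|\theta-\theta'|$ on the distance between the laws of the $Z_i$, and the Lipschitz property of $w$.

\bigskip
\noindent\textbf{Third step.} \emph{A small change of the law makes the risk too large at one large sample size.}

\medskip
Call $z$ \emph{finite} if all its entries are positive and only finitely many differ from $1$. For such $z$, the set
\[
\Theta(z)=\{\theta\in\mathcal Q:\ |t_j-\theta|_\infty<z_j\text{ for all }j\}
\]
is open. Let $z$ be finite, and let $j$ satisfy $z_j=1$ and $t_j\in\Theta(z)$. We prove the following claim.

\smallskip
\emph{For every sufficiently large $n$, let $z'$ be $z$ with $z_j$ replaced by $K/\sqrt n$. Then there are $w\in\cW_0$ and $\theta'\in\Theta(z')$ such that}
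\begin{equation}\label{eq:claim}
\rho_n(w;\theta',z')>A_1(w)+\gamma/2 .
\end{equation}

Write $t=t_j$, and let $z^0$ be $z$ with $z_j$ replaced by $0$. The pair $(t,z^0)$ gives a law in the model. It is sub-Gaussian, since $W$ is bounded. Under this law $\langle V,\mathbf v_{jl}\rangle=p_j(Z-t)_l$, so $\sfh(Z-t)$ is a bounded linear function of $V$, while $\zeta$ is independent of $V$. Hence $\eta=\sfk(\zeta-\vartheta)$, $G_P=G$ and $S_P=S$. Since $w$ is bounded, the reverse Fatou lemma in $\vartheta$ gives
\begin{equation}\label{eq:honest}
\limsup_n\rho_n(w;t,z^0)\le A_0(w),\qquad w\in\cW_0 .
\end{equation}

We turn $\hm_n$ into a randomized rule $D_n$. Given $X$, draw independently:
\begin{itemize}
\item $Z_1,\dots,Z_n$ from the conditional law of a Gaussian sample with covariance $I_d$, given $\bar Z=t+X/\sqrt n$;
\item $W_1,\dots,W_n$ from their law at $(t,z^0)$;
\item $\zeta_1,\dots,\zeta_n$ from their joint marginal law, with $\vartheta$ integrated out.
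\end{itemize}
Form the data \eqref{eq:family}, and put $D_n=\sqrt n(\Pi_\FF\hm_n-\sfh t-\sfk\bar\zeta)$.

Let $\mu\in\mathcal U\cup\{0\}$ and $\theta=t+\mu/\sqrt n$. For large $n$ we have $\theta\in\Theta(z)$, so $(\theta,z^0)$ is allowed. If $X\sim N(\mu,I_d)$, the $Z_i$ are i.i.d.\ $N(\theta,I_d)$. Also,
\[
\sqrt n(\Pi_\FF\hm_n-\sfh\theta-\sfk\vartheta)=D_n-\sfh\mu+\sfk\sqrt n(\bar\zeta-\vartheta).
\]
Given all the $Z_i$, $W_i$ and $\zeta_i$, the vector $\sqrt n(\bar\zeta-\vartheta)$ has law $N\big(\frac{\sqrt n}{n+1}\bar\zeta,\frac n{n+1}I_{d'}\big)$. Its expected total variation distance $\kappa_n$ from $N(0,I_{d'})$ tends to zero. Together with (ii), this yields
\begin{equation}\label{eq:compare}
\big|\rho_n(w;t+\mu/\sqrt n,z^0)-R(w,\mu,D_n)\big|\le L\big(|\mu|\sqrt\epsilon+\kappa_n\big).
\end{equation}

By \eqref{eq:honest} and \eqref{eq:compare} with $\mu=0$, the rule $D_n$ does not satisfy \eqref{eq:alt0} for large $n$. So it satisfies \eqref{eq:alt1} for some $w$ and $\mu$. Put $\theta'=t+\mu/\sqrt n$. Then $\theta'\in\Theta(z')$, because $|\mu|<K$. By (i), passing from $z^0$ to $z'$ changes the law of the sample by at most $dp_jK^2\le K^2\epsilon$. With \eqref{eq:eps} and \eqref{eq:compare}, we obtain
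\[
\rho_n(w;\theta',z')>A_1(w)+\gamma-\gamma/4-L\kappa_n ,
\]
which proves the claim.

\bigskip
\noindent\textbf{Fourth step.} \emph{The changes accumulate into one law of the model.}

\medskip
Start with $\theta^0=0$, $z^{(0)}=(1,1,\dots)$, $n_0=1$ and $j_0=0$. Suppose that $z^{(k-1)}$ is finite, equals $1$ beyond the index $j_{k-1}$, and that $\theta^{k-1}\in\Theta(z^{(k-1)})$.

Every neighbourhood of $\theta^{k-1}$ contains $t_j$ for infinitely many $j$. We may thus choose $j_k>j_{k-1}$ as large as we like, with $t_{j_k}\in\Theta(z^{(k-1)})$ as close to $\theta^{k-1}$ as we like. Apply the third step with this index and a large $n_k>n_{k-1}$. We get $w_k\in\cW_0$, a finite $z^{(k)}$ and $\theta^k\in\Theta(z^{(k)})$ such that
\[
\rho_{n_k}(w_k;\theta^k,z^{(k)})>A_1(w_k)+\gamma/2,\qquad
|\theta^k-\theta^{k-1}|+p_{j_k}\le\frac{2^{-k}\gamma}{4c_{n_{k-1}}}.
\]

The sequence $\theta^k$ converges to some $\theta$. Each coordinate of $z^{(k)}$ changes at most once, so $z^{(k)}$ converges coordinatewise to a sequence $z$ with positive entries. The pair $(\theta,z)$ is allowed. By the second step it defines a law $P\in\cP$ with $\Sigma_P=G+S$.

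By \eqref{eq:lip}, $\rho_{n_k}(w_k;\theta,z)>A_1(w_k)+\gamma/4$ for every $k$. Some $w\in\cW_0$ occurs infinitely often among the $w_k$. But the reverse Fatou lemma in $\vartheta$ gives $\limsup_n\rho_n(w;\theta,z)\le A_1(w)$. This contradiction completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Gaussian vectors with covariances $G$ and $G'$ can be coupled at squared $L^2$ distance $\|G^{1/2}-G'^{1/2}\|_2^2$. This is at most $\|G-G'\|_1$, by the Powers--St{\o}rmer inequality. The map $x\mapsto x-g(\mu+x)$ is Lipschitz, uniformly in $\mu$. So $\cR(g,G,\mu)^{1/2}$ is continuous in $G$, uniformly in $\mu$, and $\Delta(g;\cdot,\cdot)$ is continuous.

We next show that $\inf_g\Delta(g;G,S)\le0$, the infimum being over smooth maps. Suppose first that $G$ and $S$ have finite rank. If $G=0$, take $g=0$. Otherwise let $\delta$ be as in c), and put $\varphi(x)=x-\delta(x)$ on $\ran G$. Since $R_G(\mu,\delta)=E\|N-\varphi(\mu+N)\|^2$ is bounded in $\mu$, so is $E\|\varphi(\mu+N)\|$.

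Let $\Pi_G$ project on $\ran G$, and let $N'$ be an independent copy of $N$. For $s>0$ and $c=\sqrt{1+s^2}$, define
\[
g(x)=c\,E\varphi\big((\Pi_Gx+sN')/c\big).
\]
Up to scaling, this is the convolution of $\varphi$ with the density of $N(0,(s/c)^2G)$ on $\ran G$. As $s/c<1$, every derivative of that density is bounded by a multiple of the density of $N(0,G)$. Hence $g$ is smooth. With $N''=(N+sN')/c\sim N(0,G)$, we have
\[
N-g(\mu+N)=c\,E\big(N''-\varphi(\Pi_G\mu/c+N'')\mid N\big).
\]
Jensen's inequality gives $\cR(g,G,\mu)\le c^2R_G(\Pi_G\mu/c,\delta)$. Letting $s\to0$ proves the assertion for finite rank.

In general, let $G_k$ and $S_k$ be spectral truncations of $G$ and $S$. The maps just built for $(G_k,S_k)$ take values in $\ran G_k$ and depend only on $\Pi_{G_k}x$. For them $\cR(g,G,\mu)=\cR(g,G_k,\mu)+\tr(G-G_k)$. Therefore
\[
\inf_g\Delta(g;G,S)\le\tr(G-G_k)+\tr(S-S_k)+|r(G,S)-r(G_k,S_k)|\longrightarrow0 .
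\]

Finally, for each integer $i\geq1$, the open sets $\{\Delta(g;\cdot,\cdot)<1/i\}$ cover the separable metric space of pairs $(G,S)$. Take a countable subcover for each $i$, and enumerate the corresponding maps after $g_0=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Constants may depend on $P$ and $p$. We write $E'$ for the expectation given $\cF_n$.

\bigskip
\noindent\textbf{First step.} \emph{Accuracy of the pilot estimates.}

\medskip
The residuals arise from $(\xi_1,\dots,\xi_\ell)$ by removing an orthogonal projection of rank at most $p$. Hence
\begin{equation}\label{eq:resid}
E\,\frac1\ell\sum_{i\le\ell}\|\xi_i-\hat\xi_i\|^2\le\frac{p\tr\Sigma_P}\ell .
\end{equation}
The law of large numbers in the space of trace-class operators then gives $E\|\hat\Sigma-\Sigma_P\|_1\to0$. In particular, $\tr\hat\Sigma$ is uniformly integrable.

Let $\Gamma=E(\tilde V\otimes\tilde V)$ and $\Lambda=E(\xi\otimes\tilde V)$. Since $\|\tilde V\|\le M$, a variance computation and \eqref{eq:resid} give
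\[
E\|\hat\Gamma-\Gamma\|_2+E\|\hat\Lambda-\Lambda\|_2=O(M/\sqrt\ell)=O(q^{-11/2}).
\]
Since $EV=0$, we also have $\|E\tilde V\|\le E\|V\|^2/M$.

For $i>\ell$, put $Y_i=\hat B(\tilde V_i-E\tilde V)$, so that $Q_n=\mu_n+n'^{-1/2}\sum_{i>\ell}Y_i$. Given $\cF_n$, the couples $(\xi_i,Y_i)$ are i.i.d.\ and centred. By \eqref{eq:Bbound},
\begin{equation}\label{eq:Y}
\|Y\|\le2qM,\qquad E'\|Y\|^2\le q^2E\|V\|^2 .
\end{equation}
Their conditional covariances are
\[
G'=E'(Y\otimes Y)=\hat B(\Gamma-E\tilde V\otimes E\tilde V)\hat B^*,\qquad \Lambda'=E'(\xi\otimes Y)=\Lambda\hat B^* .
\]
Recalling that $\hat G=\hat B\hat\Gamma\hat B^*=\hat\Lambda\hat B^*$, we obtain
\begin{equation}\label{eq:covs}
E\|G'-\hat G\|_1+E\|\Lambda'-\hat G\|_1=O(q^{-7/2}).
\end{equation}

\bigskip
\noindent\textbf{Second step.} \emph{Proof of \eqref{eq:condrisk}.}

\medskip
Write $g=\hat g$. It is $\cF_n$-measurable, with $|g|_4\le q$. Let $Q^-=Q_n-Y_n/\sqrt{n'}$, which is conditionally independent of $(\xi_n,Y_n)$. By symmetry in $i$ and Taylor's formula at $Q^-$,
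\[
E'\langle T_n,g(Q_n)\rangle=\sqrt{n'}\,E'\langle\xi_n,g(Q_n)\rangle
=E'\tr\big(g'(Q^-)\Lambda'^*\big)+O\Big(\frac{q\,E'(\|\xi\|\|Y\|^2)}{\sqrt{n'}}\Big).
\]
By \eqref{eq:Y}, the remainder is $O(q^3M/\sqrt n)=O(q^{-3})$. Replacing $\Lambda'$ by $\hat G$ costs at most $q\|\Lambda'-\hat G\|_1$. Replacing then $Q^-$ by $Q_n$ costs $O(q^3/\sqrt n)$. Consequently,
\[
E'\|T_n-g(Q_n)\|^2=\tr\Sigma_P+E'\Psi(Q_n)+o_{L^1}(1),\qquad \Psi(x)=\|g(x)\|^2-2\tr\big(g'(x)\hat G\big).
\]

By \eqref{eq:Bbound}, the first three derivatives of $\Psi$ are $O(q^2)$. We use Lindeberg's method. Replace the $Y_i$, one at a time, by conditionally independent copies of $N\sim N(0,\hat G)$, and expand to third order. This gives
\[
\big|E'\Psi(Q_n)-E'\Psi(\mu_n+N)\big|=O(q^2)\Big(\|G'-\hat G\|_1+\frac{E'\|Y\|^3+E'\|N\|^3}{\sqrt{n'}}\Big).
\]
Here $E'\|Y\|^3=O(q^3M)$ and $E'\|N\|^3=O(q^{3/2})$. By \eqref{eq:covs}, the right-hand side has expectation $O(1/q)$.

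Gaussian integration by parts gives, for every $\mu$,
\begin{equation}\label{eq:stein}
\cR(g,\hat G,\mu)=\tr\hat G+E'\Psi(\mu+N).
\end{equation}
Since $\tr\Sigma_P-\tr\hat G=\tr\hat S+o_{L^1}(1)$, we have proved \eqref{eq:condrisk}.

\bigskip
\noindent\textbf{Third step.} \emph{Light-tailed laws.}

\medskip
Suppose that $E\|V\|^{2+s}<\infty$. Then
\begin{equation}\label{eq:light}
\|\mu_n\|=O(q\sqrt n\,M^{-1-s}),\qquad E'\|Y-\hat BV\|^2=O(q^2M^{-s}).
\end{equation}
Both bounds tend to zero faster than any power of $1/q$. As $\Psi$ has Lipschitz constant $O(q^2)$, \eqref{eq:stein} allows us to replace $\mu_n$ by $0$.

With probability tending to one, $\tr\hat\Sigma\le q$, and then $\hat B$ is the least squares coefficient of the $\hat\xi_i$ on the $\hat\Pi\tilde V_i$. For any fixed $B$ of finite rank,
\[
\frac1\ell\sum_{i\le\ell}\|B(I-\hat\Pi)\tilde V_i\|^2\le\frac{\|B\|_2^2}{q}.
\]
So, by \eqref{eq:resid} and the law of large numbers,
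\[
\tr\hat S\le\frac1\ell\sum_{i\le\ell}\|\hat\xi_i-B\hat\Pi\tilde V_i\|^2=E\|\xi-BV\|^2+o_P(1).
\]
Taking the infimum over $B$ gives $\tr\hat S\le\tr S_P+o_P(1)$. On the other hand, \eqref{eq:covs} gives
\begin{equation}\label{eq:resvar}
E'\|\xi-Y\|^2=\tr\Sigma_P-2\tr\Lambda'+\tr G'=\tr\hat S+o_{L^1}(1).
\end{equation}
With \eqref{eq:light}, it follows that $E'\|\xi-\hat BV\|^2\le\tr S_P+o_P(1)$. By \eqref{eq:pyth}, $E'\|\xi-\eta-\hat BV\|^2\to0$ in probability, and hence so does $E'\|\xi-\eta-Y\|^2$. Therefore $G'\to G_P$ in trace norm, in probability. By \eqref{eq:covs}, the same holds for $\hat G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly a) implies b).

Assume b), and let $G\neq0$ and $S$ have finite rank. Apply Theorem~\ref{thm:reduction} with $w=\|\cdot\|^2$, for which $A_0(w)\le r(G,S)$ and $A_1(w)\le b\tr(G+S)$. We have
\[
E_\mu\|D-\mu+\Xi\|^2=\tr S+E_\mu\|D-\mu\|^2 .
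\]
By Jensen's inequality, the rule $\delta(X)=\Pi_GE(D\mid X)$ satisfies c). Letting $G\to0$ gives $r(0,S)\ge\tr S$, which is c) for $G=0$.

Assume c), and consider the estimator \eqref{eq:estimator}. Let $\hat\Delta$ be the positive part of $\Delta(\hat g;\hat G,\hat S)$. We show that $E\hat\Delta\to0$. Since $g_0=0$ is a candidate, $\hat\Delta\le\tr\hat\Sigma$, which is uniformly integrable. It is thus enough to show that $\hat\Delta\to0$ almost surely along any subsequence on which $\hat\Sigma\to\Sigma_P$ almost surely.

Along such a subsequence, the operators $\hat\Sigma$ almost surely lie in a trace-norm compact set $\mathcal C$. The set of nonnegative pairs $(G,S)$ with $G+S\in\mathcal C$ is compact too. Indeed, let $\Pi_k\uparrow I$ be projections of finite rank. If $0\preceq G\preceq\Sigma$, then
\[
\|G-\Pi_kG\Pi_k\|_1\le2\big(\tr\Sigma\cdot\tr((I-\Pi_k)\Sigma)\big)^{1/2},
\]
and the right-hand side tends to zero uniformly over $\Sigma\in\mathcal C$. By Lemma~\ref{lem:smooth} and Dini's theorem, the positive part of $\min_{k\le k_0}\Delta(g_k;\cdot,\cdot)$ tends to zero uniformly on this compact set as $k_0\to\infty$. Each $g_k$ is a candidate for all large $n$, so $\hat\Delta\to0$.

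Next, $\sqrt n(\hm_n-m_n)=\sqrt n\,\bar\xi-\hat g(Q_n)$, and
\[
E\|\sqrt n\,\bar\xi-T_n\|^2=2\big(1-\sqrt{n'/n}\big)\tr\Sigma_P\to0 .
\]
So we only need to bound $E\|T_n-\hat g(Q_n)\|^2$. By \eqref{eq:condrisk} and the definition of $\Delta$, for every $P\in\cP$,
\[
E'\|T_n-\hat g(Q_n)\|^2\le b\tr\hat\Sigma+\hat\Delta+o_{L^1}(1).
\]
Taking expectations shows that $\hm$ is $b$-safe. If $P\in\Plt$, we may replace $\mu_n$ by $0$, and we get
\[
E'\|T_n-\hat g(Q_n)\|^2\le\min\{r(\hat G,\hat S),\,b\tr\hat\Sigma\}+\hat\Delta+o_{L^1}(1).
\]
The minimum is uniformly integrable, and $r(\hat G,\hat S)\to r(G_P,S_P)$ in probability. This proves a).
\end{proof}

For Remark~\ref{rem:linear}, note that $E'\|T_n-Q_n\|^2=E'\|\xi-Y\|^2+\|\mu_n\|^2$. If $P\in\Plt$, this converges to $\tr S_P$ in $L^1$, by \eqref{eq:light}, \eqref{eq:resvar} and the convergence of $\hat G$.

\subsection{Proofs of the corollaries}

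We use one classical fact. For a Gaussian mean with known covariance, in dimension one or two, the observation is admissible under squared Euclidean loss \citep{JS61}.

\begin{proof}[Proof of Corollary~\ref{cor:bickel}]
We first check the stated properties of $\cM$. If $a=0$, then $\delta=0$ almost everywhere, so $\cM(0)=\infty$. For $a>0$, soft thresholding at $\sqrt{2\log(1/a)}$ has risk at most $a$ at the origin and at most $1+2\log(1/a)$ everywhere.

The infimum is attained. Indeed, a minimizing sequence is bounded in $L^2(N(0,1))$, so convex combinations of its tails converge almost everywhere along a subsequence, and Fatou's lemma applies. Admissibility then gives $\cM(a)>1$ for $a<1$.

For the lower asymptotic bound, take $\mu=c\sqrt{2\log(1/a)}$ with $0<c<1$. If $E_0\delta^2\le a$, then for every $K>0$
\[
P_\mu(|\delta|>1)\le P_0(X>K)+a\,e^{\mu^2/2+K\mu}.
\]
The last term tends to zero with $a$. So the risk at $\mu$ is at least $(1-o(1))\mu^2$, and we let $c\to1$.

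Now apply Theorem~\ref{thm:main} with $r(G,S)=\tr S+a\tr G$. Condition c) for $S=0$ and $G$ of rank one forces $b\ge\cM(a)$. Conversely, if $b\ge\cM(a)$, apply an optimal scalar rule to each standardized coordinate in an eigenbasis of $G$. Its risk is at most $a\tr G$ at the origin and at most $b\tr G$ everywhere, so c) holds. The last assertion is the case $a=0$, $b=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
The proposed bound is continuous in $(G,S)$, so it is enough to verify c) with $b=1$. We use rules of the types of \citet{Berger76} and \citet{Bock75}.

Suppose that $\lambda_3>0$, and let $X_1,X_2,X_3$ be the first three coordinates of $X$ in an eigenbasis of $G$. Put $\Upsilon=\sum_{l\le3}X_l^2/\lambda_l^2$. Replace $X_l$ by $X_l-X_l/(\lambda_l\Upsilon)$ for $l\le3$, and keep the other coordinates. By Stein's identity the risk is $\tr G-E_\mu\Upsilon^{-1}$. This is at most $\tr G$ everywhere. At the origin it is at most $\tr G-\lambda_3/3$, by Jensen's inequality. If $\lambda_3=0$, the rule $\delta(X)=X$ has the same two properties.

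If the minimum in the statement is strictly smaller than $\tr G-\lambda_3/3$, then $\tr G>4\lambda_1$. Put $c=\tr G-2\lambda_1$ and $\delta(X)=(1-c/\|X\|^2)X$. Stein's identity bounds its risk by $\tr G-c^2E_\mu\|X\|^{-2}$. At the origin this is at most $\tr G-c^2/\tr G\le4\lambda_1$.

For the converse, Theorem~\ref{thm:reduction} gives a rule $\delta=\Pi_GE(D\mid X)$ whose risk is at most $\tr G$ everywhere. By admissibility its risk at the origin equals $\tr G$. Hence $A_0(\|\cdot\|^2)\ge\tr(G+S)$. The opposite inequality is $1$-safety.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
In both parts $A_0(\|\cdot\|^2)<\infty$, as one sees by summing over an orthonormal basis of $\FF$. So Theorem~\ref{thm:reduction} applies.

a) Let $G$ be the projection on a $d$-dimensional subspace, identified with $\RR^d$, and let $S=0$. We obtain $D$ such that, for all unit vectors $u$ and all $\mu$,
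\[
E_0\langle D,u\rangle^2\le a,\qquad E_\mu\langle D-\mu,u\rangle^2\le b .
\]
In particular $E_0|D|^2\le ad$, and $E_{tu}\langle D,u\rangle\ge t-\sqrt b$ for $t>0$.

We average over $u$, as in the second moment method for Gaussian mixtures \citep{IS03}. Let $u,u'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and put $\psi(x)=E_u\big(u\,e^{t\langle u,x\rangle-t^2/2}\big)$. Then
\[
E_0|\psi(X)|^2=E\big(\langle u,u'\rangle e^{t^2\langle u,u'\rangle}\big)=\tanh(t^2/d)\cosh^d(t^2/d)\le\frac{t^2}d\,e^{t^4/(2d)}.
\]
By the Cauchy--Schwarz inequality,
\[
t-\sqrt b\le E_0\langle D,\psi(X)\rangle\le\sqrt a\;t\,e^{t^4/(4d)} .
\]
The choice $t^4=d\log(1/a)$ gives the stated bound.

b) With $w=\langle\cdot,u\rangle^2$, we obtain $E_\mu\langle D-\mu,u\rangle^2\le\langle Gu,u\rangle$ for all $\mu$. If $Gu\ne0$, restrict $\mu$ to the line $\RR\,Gu$. There $\langle X,u\rangle$ is sufficient, and it is admissible for $\langle\mu,u\rangle$. So $E_0\langle D,u\rangle^2=\langle Gu,u\rangle$, which also holds if $Gu=0$. Hence $A_0(w)\ge\langle(G+S)u,u\rangle$. The opposite inequality is strong $1$-safety.
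\end{proof}

\begin{thebibliography}{21}

\bibitem[Aletti et~al.(2016)]{AMT}
G.~Aletti, C.~May, C.~Tommasi, Best estimation of functional linear models, J. Multivariate Anal. 151 (2016) 54--68; arXiv:1412.7332.

\bibitem[Armstrong et~al.(2024)]{AKS24}
T.~B. Armstrong, P.~Kline, L.~Sun, Adapting to misspecification, arXiv:2305.14265, 2024.

\bibitem[Bahadur and Savage(1956)]{BS56}
R.~R. Bahadur, L.~J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956) 1115--1122.

\bibitem[Bennett and Kallus(2023)]{BK23}
A.~Bennett, N.~Kallus, The variational method of moments, J. R. Stat. Soc. Ser. B 85 (2023); arXiv:2012.09422.

\bibitem[Berger(1976)]{Berger76}
J.~O. Berger, Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss, Ann. Statist. 4 (1976) 223--226.

\bibitem[Bickel(1983)]{Bickel83}
P.~J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in: Recent Advances in Statistics, Academic Press, New York, 1983, 511--528.

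\bibitem[Bickel(1984)]{Bickel84}
P.~J. Bickel, Parametric robustness: small biases can be worthwhile, Ann. Statist. 12 (1984) 864--879.

\bibitem[Bock(1975)]{Bock75}
M.~E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975) 209--218.

\bibitem[Carrasco and Florens(2000)]{CF00}
M.~Carrasco, J.-P. Florens, Generalization of GMM to a continuum of moment conditions, Econometric Theory 16 (2000) 797--834.

\bibitem[Devroye(1982)]{Devroye82}
L.~Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Trans. Pattern Anal. Mach. Intell. 4 (1982) 154--157.

\bibitem[Green and Strawderman(1991)]{GS91}
E.~J. Green, W.~E. Strawderman, A James--Stein type estimator for combining unbiased and possibly biased estimators, J. Amer. Statist. Assoc. 86 (1991) 1001--1006.

\bibitem[Hansen(2022)]{Hansen22}
B.~E. Hansen, A modern Gauss--Markov theorem, Econometrica 90 (2022) 1283--1294.

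\bibitem[Hodges and Lehmann(1952)]{HL52}
J.~L. Hodges, E.~L. Lehmann, The use of previous experience in reaching statistical decisions, Ann. Math. Statist. 23 (1952) 396--407.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu.~I. Ingster, I.~A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

\bibitem[James and Stein(1961)]{JS61}
W.~James, C.~Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol.~1, 1961, 361--379.

\bibitem[Portier and Segers(2019)]{PS19}
F.~Portier, J.~Segers, Monte Carlo integration with a growing number of control variates, J. Appl. Probab. 56 (2019) 1168--1186.

\bibitem[P\"otscher and Preinerstorfer(2023)]{PP23}
B.~M. P\"otscher, D.~Preinerstorfer, A modern Gauss--Markov theorem? Really?, arXiv:2203.01425, 2023.

\bibitem[Ramsay and Silverman(2005)]{RS05}
J.~O. Ramsay, B.~W. Silverman, Functional Data Analysis, second edn., Springer, New York, 2005.

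\bibitem[Rao(1967)]{Rao67}
C.~R. Rao, Least squares theory using an estimated dispersion matrix and its application to measurement of signals, in: Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol.~1, 1967, 355--372.

\bibitem[Ritov and Bickel(1990)]{RB90}
Y.~Ritov, P.~J. Bickel, Achieving information bounds in non and semiparametric models, Ann. Statist. 18 (1990) 925--938.

\bibitem[van~der Vaart(1998)]{vdV98}
A.~W. van~der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.

\end{thebibliography}
\end{document}
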